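\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Stability Threshold and the Exact Limiting Risk of\\ Sequential PCG for Linear Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential preconditioned conjugate gradient method (SPCG) runs $a$ PCG steps on each of a chain of nested sketched least-squares problems whose sizes grow by a factor $q$. We ask which convergence rate of PCG decides whether the iterates keep up with the statistical accuracy of these problems. Although each new problem perturbs the error by a nearly isotropic Gaussian vector, the answer is the worst-case rate $\rho_a$: SPCG is stable if $q\rho_a^2<1$ and unstable if $q\rho_a^2>1$. In high dimension, below this threshold, the oscillation of restarted CG disappears for every $a$. The PCG polynomials converge to the solution of a convex program, which determines the limiting prediction risk. Above the threshold, the error grows exponentially relative to the statistical level, and the number of full-data iterations needed is proportional to the number of subproblems. For Gaussian preconditioners we give closed forms for the risk, and a range of parameters in which SPCG fails while heavy-ball iteration with fixed coefficients succeeds.
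\end{abstract}

\section{Introduction}\label{sec:intro}
We work with the linear statistical model
\begin{equation}\label{eq:model}
Y=X\beta+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2I_N),
\end{equation}
in which $X\in\reals^{N\times d}$ has rank $d\ll N$. Its ordinary least-squares (OLS) estimator $\hat\beta$ has prediction risk $\E\|X(\hat\beta-\beta)\|^2=\sigma^2d$. The SPCG method of Chen, Xie, Yang and Zheng \cite{spcg} approaches this risk through nested sketched subproblems of increasing size. Each subproblem receives a few warm-started PCG steps, and a short run on the full data finishes the computation.

Suppose that each subproblem receives $a$ steps and that the sizes grow by a factor $q$. The squared statistical error then falls by about $q$ per subproblem, so PCG must gain this factor every $a$ steps. But PCG is nonlinear and has no single rate. Take a Gaussian preconditioning sketch with $d/\gamma$ rows and let $d$ be large. Then $a$ steps multiply the squared error by $\gamma^a$ from an isotropic start \cite{lp}, and by $4\gamma^a/(1+\gamma^a)^2$ from the worst start. Under repeated restarts the asymptotic factor depends on the starting vector \cite{pwz}. \emph{Which rate governs SPCG, and what risk does it actually attain?}

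The analysis in \cite{spcg} bounds each subproblem in the worst case, as do the analyses of its momentum-based predecessor \cite{slse}, of cascadic CG \cite{bd}, and of growing-sample gradient methods \cite{fs}. This gives sufficient iteration counts. Exact error limits are known for linear sketched iterations \cite{lp,ids}. For restarted CG on a \emph{fixed} system, Akaike \cite{akaike} proved that the directions approach a two-cycle when $a=1$, and Forsythe \cite{forsythe} conjectured this for all $a$. The conjecture holds for $a\le3$ and can fail for $a=4$ \cite{cst}. We know of no necessary condition, and no exact risk formula, for PCG on nested statistical subproblems.

We show that the worst-case rate is the exact threshold, in every fixed dimension and in the high-dimensional limit. Below it, the high-dimensional dynamics has a unique attracting fixed point for every $a$, and this fixed point gives the risk. The main tool is an identity that makes an entropy-corrected energy increase from one subproblem to the next. The use of spectral measures and the monotonicity of the unperturbed rate come from \cite{akaike,forsythe,pwz}. Our identity is related in spirit to Yu's monotonicity proof for multiplicative design algorithms \cite{yu}, and the limiting convex objective has the form used in minimum-entropy control \cite{mg}.

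Section~\ref{sec:method} fixes the setting, Section~\ref{sec:conv} states the results, and Section~\ref{sec:num} evaluates them at the parameters of \cite{spcg}. Section~\ref{sec:concl} lists what remains open.

\section{The SPCG method}\label{sec:method}
\subsection{Notations and preliminaries}
Norms are Euclidean or spectral, and $X=U_XD_XV_X^\top$ is a compact singular value decomposition. The sketches are held fixed, so probabilities and expectations refer to $\zeta$ unless stated otherwise. Measures are finite and positive, and $|\mu|$ is the mass of $\mu$.

Let $\cP_a$ be the set of real polynomials of degree at most $a$ with $p(0)=1$. For a compact set $\Sigma\subset(0,\infty)$ and a measure $\mu$ on such a set, put
\[
\rho_a(\Sigma)=\min_{p\in\cP_a}\max_{\Sigma}|p|,\qquad
\phi_a(\mu)=\min_{p\in\cP_a}\int p^2\,d\mu .
\]
A polynomial $p\in\cP_a$ attains $\phi_a(\mu)$ if and only if
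\begin{equation}\label{eq:orth}
\int\lambda^jp(\lambda)\,d\mu(\lambda)=0,\qquad j=1,\dots,a.
\end{equation}
In that case $\int pu\,d\mu=\phi_a(\mu)$ for all $u\in\cP_a$. For an interval $J=[\lambda_-,\lambda_+]$, Chebyshev's theorem gives
\begin{equation}\label{eq:cheb}
\rho_a(J)^2=\frac{4\gamma_J^a}{(1+\gamma_J^a)^2},\qquad
\gamma_J=\Bigl(\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}\Bigr)^2 .
\end{equation}

\subsection{The framework}
Fix $q>1$ and an integer $a\ge1$. Let $Z$ be an $N\times N$ orthogonal matrix; in \cite{spcg} it is a randomized Hadamard matrix and $q=2$. For $1\le i\le K+1$, put $\tau_i=q^{K+1-i}$ and $m_i=\lceil N/\tau_i\rceil$. Choose nested row sets $\mathcal I_1\subset\dots\subset\mathcal I_{K+1}$ of sizes $m_i$, and define
\[
S_i=\sqrt{\tau_i}\,Z_{\mathcal I_i,:},\qquad
\tilde\beta^i=\arg\min_u\|S_i(Xu-Y)\|,\qquad
\delta_i=\E\|X(\tilde\beta^i-\beta)\|.
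\]
Thus $\tilde\beta^{K+1}=\hat\beta$. All solves use one positive definite preconditioner $\widehat H=(\widehat SX)^\top\widehat SX$, where $\widehat S$ has $r$ rows.

We start from the sketch-and-solve estimator $\beta^0=\tilde\beta^1$, so that no failure can be due to a poor initial point. In Stage~I, for $i=1,\dots,K$, the iterate $\beta^i$ results from $a$ PCG steps on the $i$th subproblem, started at $\beta^{i-1}$. Let $p_i\in\cP_a$ be the residual polynomial of these steps. In Stage~II, $s$ PCG steps on the full problem take $\beta^K$ to $\beta_{(s)}$. Arithmetic is exact.

The sketches enter through
\[
W_i=U_X^\top S_i^\top S_iU_X,\qquad A=(U_X^\top\widehat S^\top\widehat SU_X)^{-1}.
\]
The matrix $A$ is similar to $\widehat H^{-1}X^\top X$. We assume throughout that, for some $\epsilon<1$,
\begin{equation}\tag{E}\label{eq:E}
\|W_i-I_d\|\le\epsilon_i:=\epsilon q^{-(i-1)/4}\qquad\text{for all }i.
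\end{equation}

For the nested subsampled randomized Hadamard transform (SRHT), this follows from the usual sketch-size condition. An SRHT with at least $c\epsilon^{-2}(d+\log(N/\delta))\log(ed/\delta)$ rows has embedding error at most $\epsilon$ with probability at least $1-\delta$ \cite{ids,spcg}. Apply this at level $i$ with $(\epsilon_i/4,2^{-i}\delta)$. The requirement grows by a factor $O(i^2q^{i/2})$, while $m_i$ grows like $q^i$, and rounding changes $W_i$ by $O(1/m_i)$. Hence \eqref{eq:E} holds with probability at least $1-\delta$ once $m_1$ meets the same condition with a constant depending on $q$.

For limits as $d\to\infty$, we keep $\epsilon$ bounded away from $1$ and add the following condition.
\begin{itemize}
\item[(S)] The empirical spectral distribution of $A$ converges weakly to a probability measure $\nu$ whose support is an interval $J=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. The extreme eigenvalues of $A$ converge to $\lambda_\pm$.
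\end{itemize}

\section{Convergence analysis of SPCG}\label{sec:conv}
All proofs are in Appendix~\ref{app}. The first theorem locates the threshold in fixed dimension.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\rho=\rho_a(\spec A)$.
\begin{itemize}
\item[(a)] If $q\rho^2<1$, then $\E\|X(\beta^i-\tilde\beta^i)\|\le C\delta_i$ for all $i\le K$.
\item[(b)] If $q\rho^2>1$, then for every $\omega>0$,
\[
\sum_{i=1}^K\Pr\bigl\{\|X(\beta^i-\tilde\beta^i)\|\le\omega\delta_i\bigr\}\le C_\omega .
\]
\end{itemize}
The constants depend only on $a,q,\epsilon$, the eigenvalues of $A$ and, in (b), $\omega$. In particular they do not depend on $N$ or $K$.
\end{theorem}

Part (a) is the familiar worst-case argument, and part (b) shows that it cannot be improved. By Markov's inequality, the stagewise accuracy condition $\E\|X(\beta^i-\tilde\beta^i)\|\le\omega\delta_i$ of \cite{spcg} holds in case (b) for at most $2C_{2\omega}$ subproblems, however large $\omega$ is. We next describe the stable side exactly.

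\begin{theorem}[Limiting polynomial and risk]\label{thm:stable}
Assume {\rm(S)} and $q\rho_a(J)^2<1$. The convex program
\begin{equation}\label{eq:program}
\text{minimize}\quad\Phi(p)=-\int\log(1-qp^2)\,d\nu
\quad\text{over }p\in\cP_a\text{ with }qp^2\le1\text{ on }J
\end{equation}
has a unique solution $p_*$. There is a unique measure $\mu_*$ on $J$ such that
\[
(1-qp_*^2)\mu_*=\nu,\qquad \int\lambda^jp_*\,d\mu_*=0\quad(j=1,\dots,a).
\]
Let $d\to\infty$ and $i\to\infty$ with $i\le K$, at arbitrary relative rates. Then $p_i\to p_*$ in probability and, for each fixed $s\ge0$,
\begin{align*}
\frac{\E\|X(\beta^i-\beta)\|^2}{\E\|X(\tilde\beta^i-\beta)\|^2}&\longrightarrow\cR:=1+(q-1)\phi_a(\mu_*),\\
\frac{\E\|X(\beta_{(s)}-\beta)\|^2}{\sigma^2d}&\longrightarrow1+(q-1)\phi_s(\mu_*).
\end{align*}
\end{theorem}

The whole sequence of polynomials converges, so no even--odd oscillation survives. Since $\phi_s(\mu_*)\le\rho_s(J)^2|\mu_*|$, a number of Stage~II steps independent of $K$ brings the risk within any given factor above the OLS risk. Both conclusions about the risk fail on the other side of the threshold, even for very accurate embeddings.

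\begin{theorem}[Exponential loss of accuracy]\label{thm:unstable}
Assume {\rm(S)} and $q\rho_a(J)^2>1$, and let $\epsilon\to0$ as $d\to\infty$. There are $c>0$ and $K_0$, depending only on $a,q,\nu$, with the following properties.
\begin{itemize}
\item[(a)] For arbitrary $K=K(d)$, with probability tending to one,
\[
\|X(\beta^i-\tilde\beta^i)\|\ge ce^{ci}\delta_i\qquad\text{for all }2\le i\le K.
\]
\item[(b)] Suppose that $\nu$ has a density that is positive almost everywhere on $J$. For each fixed $K\ge K_0$ and each $s\le cK$,
\[
\liminf_{d\to\infty}\frac{\E\|X(\beta_{(s)}-\beta)\|^2}{\sigma^2d}\ge e^{cK}.
\]
\end{itemize}
\end{theorem}

Full-data PCG started directly at $\tilde\beta^1$ needs only $O(K)$ steps. In the setting of (b), Stage~I therefore saves at most a constant factor.

Now let $\widehat S$ have independent $\mathcal N(0,1/r)$ entries, with $d/r\to\gamma\in(0,1)$. Let $\varpi$ be the Marchenko--Pastur law, with density $\sqrt{(\xi_+-\xi)(\xi-\xi_-)}/(2\pi\gamma\xi)$ on $[\xi_-,\xi_+]$, where $\xi_\pm=(1\pm\sqrt\gamma)^2$. By the Marchenko--Pastur and Bai--Yin theorems \cite{bs}, (S) holds almost surely, with $\nu$ the law of $1/\xi$ for $\xi\sim\varpi$. Here $\gamma_J=\gamma$, so the stability condition reads
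\begin{equation}\label{eq:gauss}
4q\gamma^a<(1+\gamma^a)^2 .
\end{equation}
With the square root chosen asymptotic to $z$ at infinity, the Stieltjes transform of $\varpi$ is
\begin{equation}\label{eq:G}
G(z)=\int\frac{d\varpi(\xi)}{z-\xi}=\frac{2}{z+\gamma-1+\sqrt{(z-\xi_-)(z-\xi_+)}} .
\end{equation}

\begin{theorem}[Closed forms]\label{thm:gauss}
For this $\nu$, condition \eqref{eq:gauss} holds in each of the following cases.
\begin{itemize}
\item[(a)] Suppose that $\theta\in(0,1)$ satisfies
\begin{equation}\label{eq:theta}
\theta=\gamma+q(1-\gamma)\theta^{a+1},\qquad q\theta^a(a+1+a\sqrt\theta)^2<1 .
\end{equation}
Then $p_*$ is the polynomial of $a$ heavy-ball steps started from rest, with momentum $\theta$ and step size $(1-\theta)(1-\gamma)$. Moreover,
\[
\cR=\frac{1-\theta^a}{1-q\theta^a}.
\]
\item[(b)] Suppose that $a=1$ and $1<4q\gamma<(1+\gamma)^2$. Then $\mu_*$ has an atom at $\lambda_+$, and
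\[
\cR=\frac{z_0G(z_0)}{\sqrt q},\qquad z_0=\frac{\sqrt q+1}{\sqrt q-1}\,\xi_- .
\]
\end{itemize}
\end{theorem}

For fixed $q$ and $\gamma$, conditions \eqref{eq:theta} have a solution near $\gamma$ for all large $a$. In case (a), SPCG behaves as though the average-case rate $\gamma$ had increased to $\theta$. In case (b), a positive fraction of the squared error collects at the upper edge of the spectrum.

The instability can be avoided without changing the subproblems or the preconditioner. Replace PCG by Polyak's heavy-ball iteration \cite{polyak}, and keep its momentum when the subproblem changes, as in \cite{slse}.

\begin{theorem}[Comparison with momentum]\label{thm:momentum}
Let $\spec A\subset J=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. Use $a$ preconditioned heavy-ball steps per subproblem, with momentum $\gamma_J$ and step size $4/(\sqrt{\lambda_-}+\sqrt{\lambda_+})^2$, starting from rest at $\tilde\beta^1$. If $q\gamma_J^a<1$, then $\E\|X(\beta^i-\tilde\beta^i)\|\le C\delta_i$ for all $i\le K$, where $C$ depends only on $a,q,\epsilon,J$.
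\end{theorem}

By \eqref{eq:cheb}, there is always a range of $q$ with $q\gamma_J^a<1<q\rho_a(J)^2$. In the limit of Theorem~\ref{thm:unstable}, PCG is then exponentially worse than momentum over the sequence of subproblems, although it is optimal in its Krylov space on each one.

\section{Numerical values}\label{sec:num}
The experiments in \cite{spcg} use $q=2$, $r=6d$ and a column-scaled Gaussian design. If $X_0$ is the unscaled design and $\widehat S$ is an independent SRHT, then $\widehat SX_0/\sqrt N$ has independent $\mathcal N(0,1/r)$ entries. Also $\|X_0^\top X_0/N-I_d\|\to0$ when $d/N\to0$. The limiting spectrum is therefore that of Theorem~\ref{thm:gauss}, with $\gamma=1/6$.

Table~\ref{tab} evaluates the limiting formulas; it does not report simulations. Part (b) of the theorem applies for $a=1$. Part (a) applies for $a=2$ and $a=3$, where the second expression in \eqref{eq:theta} is about $0.91$ and $0.26$.

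\begin{table}[h]
\centering
\caption{Limiting values for $q=2$ and $\gamma=1/6$. The last two columns give $(1-v)/(1-qv)$ for $v=\gamma^a$ and $v=\rho_a(J)^2$.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$a$&$q\rho_a(J)^2$&$\theta$&exact ratio $\cR$&average-case guess&worst-case bound\\
\midrule
1&0.980&--&1.899&1.250&25\\
2&0.210&0.1757&1.033&1.029&1.133\\
3&0.037&0.1680&1.0048&1.0047&1.019\\
\bottomrule
\end{tabular}
\end{table}

The choice $a=3$ of \cite{spcg} leaves an excess risk of about half a percent, and $a=1$ is only just stable. In general, doubling is stable when $(r/d)^a>3+2\sqrt2$ and unstable when the inequality is reversed. Momentum needs only $(r/d)^a>2$. For example, $r=2d$ and $a=2$ separate the two methods.

\section{Conclusions}\label{sec:concl}
The worst-case PCG rate determines whether SPCG is stable, while program \eqref{eq:program} determines its limiting risk when it is. Our proofs assume Gaussian noise, exact arithmetic and an exact solve of the smallest subproblem. They leave open the critical case $q\rho_a^2=1$ and the speed of convergence in Theorem~\ref{thm:stable}.

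\appendix
\section{Proofs of the main results}\label{app}
We identify $u\in\reals^d$ with $D_XV_X^\top u$, so that the prediction norm becomes the Euclidean norm. Fix a compact interval $J'\subset(0,\infty)$ containing the spectra of $A$ and all $AW_i$, and also $J$ when (S) is assumed. Unless stated otherwise, constants $C$ depend only on $a,q,J'$ and an upper bound below $1$ for $\epsilon$. We write $\phi=\phi_a$.

\subsection{Auxiliary lemmas}
Let $\cQ$ be the compact set of polynomials $\prod_{j=1}^a(1-\lambda/z_j)$ with all $z_j\in J'$. For a measure $\mu$ on $J'$, the minimum $\phi(\mu)$ is attained at some $p_\mu\in\cQ$. Indeed, if $\mu$ has more than $a$ support points, the minimizer is unique and is an orthogonal polynomial for $\lambda\mu$, so its zeros lie in the convex hull of the support. Otherwise we take a polynomial that vanishes on the support.

On subproblem $i$, PCG maps an error $x$ to $\Psi_i(x)=p(AW_i)x$, where $p\in\cP_a$ minimizes the norm $\|v\|_{W_i}=(v^\top W_iv)^{1/2}$ of the result. Since $AW_i$ is self-adjoint for this norm, we may again take $p\in\cQ$. Let $\Psi$ be the same map with $I_d$ in place of $W_i$. These maps are homogeneous of degree one.

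For orthonormal eigenpairs $(\lambda_j,v_j)$ of $A$, let $\mu[x]$ be the measure with masses $\langle v_j,x\rangle^2$ at the points $\lambda_j$. Then $\|\Psi(x)\|^2=\phi(\mu[x])$.

\begin{lemma}[Error recursion]\label{lem:rec}
Put $\sigma_i^2=(q-1)\tau_i\sigma^2d$ and $x_i=(\beta^{i-1}-\tilde\beta^i)/\sigma_i$. Then $x_1=0$, $\beta^i-\tilde\beta^i=\sigma_i\Psi_i(x_i)$, and
\begin{equation}\label{eq:rec}
x_{i+1}=\sqrt q\,\Psi_i(x_i)+g_{i+1},\qquad 1\le i\le K,
\end{equation}
where the $g_i\sim\mathcal N(0,\Gamma_i/d)$ are independent and $\|\Gamma_i-I_d\|\le C\epsilon_i$. Moreover, $\tilde\beta^i-\beta\sim\mathcal N(0,\sigma^2\tau_iW_i^{-1})$ is independent of $x_i$, and $\sigma_i/C\le\delta_i\le C\sigma_i$.
\end{lemma}

\begin{proof}
The matrices $\Pi_i=S_i^\top S_i/\tau_i$ are nested orthogonal projections, and $\tilde\beta^i-\beta=\tau_iW_i^{-1}U_X^\top\Pi_i\zeta$. Hence $\operatorname{Cov}(\tilde\beta^i,\tilde\beta^j)=\sigma^2\tau_jW_j^{-1}$ for $i\le j$. The vector $g_{i+1}:=(\tilde\beta^i-\tilde\beta^{i+1})/\sigma_{i+1}$ is therefore uncorrelated with every $\tilde\beta^j$, $j>i$. By joint Gaussianity, $g_2,\dots,g_i,\tilde\beta^i$ are independent. We also obtain $\Gamma_{i+1}=(qW_i^{-1}-W_{i+1}^{-1})/(q-1)$. The remaining claims follow from the definitions and \eqref{eq:E}.
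\end{proof}

Parts (i) and (ii) of the next lemma are due to Greenbaum \cite{greenbaum} and Forsythe \cite{forsythe}, respectively.

\begin{lemma}[The PCG map]\label{lem:map}
Let $\rho=\rho_a(\spec A)$. For all $x,y$,
\begin{itemize}
\item[(i)] $\|\Psi(x)\|\le\rho\|x\|$, with equality for some $x\ne0$;
\item[(ii)] $\|\Psi(x)\|^2\le\|x\|\,\|\Psi(\Psi(x))\|$;
\item[(iii)] $\bigl|\|\Psi(x)\|-\|\Psi(y)\|\bigr|\le C\|x-y\|$;
\item[(iv)] $\|\Psi_i(x)-\Psi(x)\|\le C\sqrt{\epsilon_i}\,\|x\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the minimax theorem for $\int p^2d\mu$, with $\mu$ ranging over the probability measures on $\spec A$. By \eqref{eq:orth}, $\langle x,\Psi(\Psi(x))\rangle=\|\Psi(x)\|^2$, which gives (ii). For (iii), note that $\|\Psi(x)\|=\min_{p\in\cQ}\|p(A)x\|$ is a minimum of uniformly Lipschitz functions.

For (iv), we have $\|u(AW_i)-u(A)\|\le C\epsilon_i$ uniformly over $u\in\cQ$. The objectives $\|u(AW_i)x\|_{W_i}^2$ and $\|u(A)x\|^2$ thus differ by at most $C\epsilon_i\|x\|^2$. If $u$ minimizes the first, then \eqref{eq:orth} gives
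\begin{equation}\label{eq:near}
\|u(A)x-\Psi(x)\|^2=\|u(A)x\|^2-\|\Psi(x)\|^2\le C\epsilon_i\|x\|^2,
\end{equation}
and (iv) follows.
\end{proof}

Put $\Lambda(x)=\sqrt q\,\|\Psi(x)\|/\|x\|$ for $x\ne0$. A large error with $\Lambda>1$ keeps growing.

\begin{lemma}[Escape]\label{lem:escape}
For $\eta\in(0,1)$ there are $R,\epsilon_*>0$, independent of $d$ and $K$, with the following property. Suppose that $\epsilon_i\le\epsilon_*$, $\Lambda(x_i)\ge1+3\eta$ and, for some $B>0$,
\[
\|x_i\|\ge RB,\qquad \|g_{i+j}\|\le Bj\quad(1\le j\le K+1-i).
\]
Then $\|\Psi_k(x_k)\|\ge(1+\eta)^{k-i}\|x_i\|/(2\sqrt q)$ for $i\le k\le K$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:map}(iii), there is $C_1\ge3$ such that $|\Lambda(y+e)-\Lambda(y)|\le C_1\|e\|/\|y\|$ whenever $\|e\|<\|y\|$. We show by induction that $\Lambda(x_k)\ge1+2\eta$ and $\|x_k\|\ge(1+\eta)^{k-i}\|x_i\|$.

Write $x_{k+1}=y_k+e_k$ with $y_k=\sqrt q\,\Psi(x_k)$. Then $\|y_k\|\ge(1+2\eta)\|x_k\|$, and $\Lambda(y_k)\ge\Lambda(x_k)$ by Lemma~\ref{lem:map}(ii). By part (iv),
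\[
\|e_k\|/\|y_k\|\le b_k:=C\sqrt{\epsilon_k}+(k-i+1)(1+\eta)^{-(k-i)}/R .
\]
Choose $R$ and $\epsilon_*$ so that $\sum_{k\ge i}b_k\le\eta/C_1$. Then
\[
\Lambda(x_{k+1})\ge\Lambda(x_i)-C_1\sum_{j=i}^kb_j\ge1+2\eta,\qquad
\frac{\|x_{k+1}\|}{\|x_k\|}\ge(1-\eta/3)(1+2\eta)\ge1+\eta .
\]
This completes the induction. Finally, $\|\Psi_k(x_k)\|\ge(q^{-1/2}-C\sqrt{\epsilon_k})\|x_k\|$, which suffices after decreasing $\epsilon_*$.
\end{proof}

Under (S), define a map on measures by
\[
\cT\mu=qp_\mu^2\,\mu+\nu .
\]
It does not depend on the choice of minimizer, and $|\cT\mu|=q\phi(\mu)+1$. If $\mu_n\to\mu$ weakly, every limit point of $p_{\mu_n}$ in $\cQ$ is a minimizer for $\mu$. Thus $\cT$ and $\phi$ are weakly continuous, and likewise every $\phi_s$. Let $\dist$ be the bounded-Lipschitz metric on measures on $J'$. The sets $\{|\mu|\le B\}$ are compact in this metric.

\begin{lemma}[Passage to spectral measures]\label{lem:limit}
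Assume {\rm(S)} and fix $L$. Let $i=i(d)$ satisfy $i+L\le K+1$ and $\epsilon_i\to0$, and suppose that $\|x_i\|$ is bounded in probability. Then $\dist(\mu[x_{i+L}],\cT^L\mu[x_i])\to0$ in probability.
\end{lemma}

\begin{proof}
Put $y=\sqrt q\,\Psi(x_i)$ and $g=g_{i+1}$, so that $\mu[y]=\cT\mu[x_i]-\nu$. By Lemma~\ref{lem:map}(iv), $\|x_{i+1}-y-g\|\to0$ in probability. Let $f$ be continuous on $J'$. Given $x_i$, the term $y^\top f(A)g$ has mean zero and variance $O(\|x_i\|^2/d)$. The term $g^\top f(A)g$ has mean $\operatorname{tr}(f(A)\Gamma_{i+1})/d\to\int f\,d\nu$ and variance $O(1/d)$. The test functions defining $\dist$ form a totally bounded set, so the case $L=1$ follows. Induction on $L$ uses the uniform continuity of $\cT$ on sets of bounded mass.
\end{proof}

The next identity drives both high-dimensional theorems. For a measure $\mu\ge\nu$ on $J$, write its Lebesgue decomposition as $\mu=w\nu+\mu^\perp$, with $w\ge1$. Define
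\[
F(\mu)=q\phi(\mu)-|\mu|+\int\log w\,d\nu,\qquad h(u)=u-1-\log u\ge0 .
\]
By Jensen's inequality, $0\le\int\log w\,d\nu\le\log|\mu|$.

\begin{lemma}[Energy identity]\label{lem:energy}
Put $\bar\mu=\cT\mu$, $p=p_\mu$, $\bar p=p_{\bar\mu}$ and $\bar w=qp^2w+1$. For every real $t$,
\begin{equation}\label{eq:energy}
q\phi(\bar\mu)-2tq\phi(\mu)+t^2|\mu|
=\int(t-qp\bar p)^2d\mu^\perp+\int\Bigl[\frac{q(\bar w\bar p-twp)^2}{\bar w}+t^2\frac{w}{\bar w}\Bigr]d\nu .
\end{equation}
Consequently, $\Delta(\mu):=F(\cT\mu)-F(\mu)$ satisfies
\begin{equation}\label{eq:lyap}
\Delta(\mu)=\int(1-qp\bar p)^2d\mu^\perp+\int\frac{q(\bar w\bar p-wp)^2}{\bar w}\,d\nu+\int h\Bigl(\frac w{\bar w}\Bigr)d\nu\ \ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\int p\bar p\,d\mu=\phi(\mu)$, the left side of \eqref{eq:energy} equals $\int(t-qp\bar p)^2d\mu+q\int\bar p^2d\nu$. Now complete the square pointwise:
\[
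w(t-qp\bar p)^2+q\bar p^2=q\bar w\bar p^2-2tqwp\bar p+t^2w
=\frac{q(\bar w\bar p-twp)^2}{\bar w}+t^2\frac w{\bar w}.
\]
For \eqref{eq:lyap}, take $t=1$ and use $|\bar\mu|=q\phi(\mu)+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
(a) Choose $v\in(0,1)$ with $\sqrt q\,\rho\le v$. By Lemmas~\ref{lem:rec} and~\ref{lem:map},
\[
\|x_{i+1}\|\le(v+C\sqrt{\epsilon_i})\|x_i\|+\|g_{i+1}\|.
\]
Since $\sum_i\sqrt{\epsilon_i}<\infty$, a product of $n$ consecutive factors is at most $C_vv^n$. Minkowski's inequality gives, with a larger $C_v$ that is still independent of $d$,
\begin{equation}\label{eq:moment}
\sup_i\E\|x_i\|^4\le C_v .
\end{equation}
This proves (a), because $\|\Psi_i(x_i)\|\le C\|x_i\|$ and $\sigma_i\le C\delta_i$.

(b) The $i$th event is contained in $V_i=\{\|\Psi_i(x_i)\|\le B_0\}$, where $B_0=C\omega$. Choose $\eta\in(0,1)$ with $1+3\eta<\sqrt q\,\rho$, and take $R,\epsilon_*$ from Lemma~\ref{lem:escape}. Since $\E\|g_k\|^2\le C$, we can choose $B$ so that $\sum_j\Pr\{\|g_{i+j}\|>Bj\}\le1/2$ for every $i$. By Lemma~\ref{lem:map}(i) and (iii), the set
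\[
\mathcal O=\bigl\{x:\Lambda(x)>1+3\eta,\ \|x\|>\max(RB,2\sqrt q\,B_0)\bigr\}
\]
is nonempty and open.

Choose $i_0$ so that $\epsilon_i\le\epsilon_*$ and $\|\Gamma_i-I_d\|\le1/2$ for $i\ge i_0$, and let $i_0\le i\le K$. On $V_i$, the conditional law of $x_{i+1}$ given the past is Gaussian. Its mean has norm at most $\sqrt qB_0$, and its covariance lies between $I_d/(2d)$ and $3I_d/(2d)$. It therefore gives $\mathcal O$ probability at least some $c_0>0$ independent of $i$ and $K$.

The later noise is independent. By Lemma~\ref{lem:escape}, once $x_{i+1}\in\mathcal O$, with probability at least $1/2$ no $V_k$ with $k>i$ occurs. Hence
\[
\Pr\{i\text{ is the last index for which }V_i\text{ occurs}\}\ge\tfrac12c_0\Pr(V_i).
\]
The events on the left are disjoint, so $\sum_i\Pr(V_i)\le i_0+2/c_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
Throughout this subsection $q\rho_a(J)^2<1$.

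\begin{lemma}[Fixed points]\label{lem:fixed}
The map $\cT$ has at most one fixed point $\mu$ on $J$. Such a point maximizes $F$, and $p_\mu$ is the unique solution of \eqref{eq:program}.
\end{lemma}

\begin{proof}
For any $\mu\ge\nu$ on $J$ and any feasible polynomial $u$,
\begin{equation}\label{eq:dual}
F(\mu)\le\int\bigl[\log w-(1-qu^2)w\bigr]d\nu\le\Phi(u)-1 .
\end{equation}
Let $\mu$ be a fixed point and $p=p_\mu$, so that $(1-qp^2)\mu=\nu$. Then $qp^2<1$ $\nu$-almost everywhere, and hence $qp^2\le1$ on $J$. Also $w=1/(1-qp^2)$, and $\mu^\perp$ is carried by the contact set $\{\lambda\in J:qp^2=1\}$. Since $q\phi(\mu)-|\mu|=-1$, we get $F(\mu)=\Phi(p)-1$. By \eqref{eq:dual}, both $\mu$ and $p$ are optimal. Strict convexity of $\Phi$ determines $p$, and with it $w$.

It remains to determine $\mu^\perp$. The polynomial $p$ is nonconstant, and interior contact points are critical points. If there were $a+1$ contact points, they would be the two endpoints and all $a-1$ critical points. As $p$ is strictly monotone between them, it would equioscillate. This would give $\rho_a(J)=q^{-1/2}$, contrary to assumption. So there are at most $a$ contact points, and the Vandermonde system \eqref{eq:orth} determines their masses.
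\end{proof}

\begin{lemma}[Global attraction]\label{lem:attract}
A fixed point $\mu_*$ exists. For every $B$, we have $\cT^L\mu\to\mu_*$ as $L\to\infty$, uniformly over measures $\mu$ on $J$ with $|\mu|\le B$.
\end{lemma}

\begin{proof}
Since $|\cT\mu|\le q\rho_a(J)^2|\mu|+1$, we may enlarge $B$ so that $\{|\mu|\le B\}$ is invariant. After one step the orbit lies in the compact set $\mathcal M=\{\mu\ge\nu:|\mu|\le B\}$, on which $F$ is bounded. Constants in this proof may depend on $B$ and $\nu$.

\emph{Step 1: a small increment gives an approximate fixed point.} Let $\mu\in\mathcal M$ have $\Delta=\Delta(\mu)\le1$, and use the notation of Lemma~\ref{lem:energy}. We have $|u-1|\le C(h(u)+\sqrt{h(u)})$ for $u>0$, and $\bar w\ge1$. So \eqref{eq:lyap} gives
\[
\int|w/\bar w-1|\,d\nu\le C\sqrt\Delta,\qquad \int|\bar p-pw/\bar w|\,d\nu\le\sqrt\Delta .
\]
Thus $\|\bar p-p\|_{L^1(\nu)}\le C\sqrt\Delta$. By equivalence of norms on polynomials of degree at most $a$, also $\max_J|\bar p-p|\le C\sqrt\Delta$. Next,
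\[
(1-qp\bar p)w-1=\frac{qpw}{\bar w}(wp-\bar w\bar p)+\Bigl(\frac w{\bar w}-1\Bigr).
\]
By the Cauchy--Schwarz inequality and $qp^2w\le\bar w$, the first term has $L^1(\nu)$ norm at most $\sqrt{B\Delta}$. Likewise $\int|1-qp\bar p|\,d\mu^\perp\le\sqrt{B\Delta}$. Replacing $\bar p$ by $p$, we obtain in total variation
\begin{equation}\label{eq:tv}
\|\mu-\cT\mu\|_{\rm TV}=\|(1-qp^2)\mu-\nu\|_{\rm TV}\le C\sqrt\Delta .
\end{equation}

\emph{Step 2: limits of approximate fixed points.} Suppose that $\mu_n\in\mathcal M$ and $\Delta(\mu_n)\to0$. Every orbit has this property, because $F$ is bounded and increases along it. By \eqref{eq:tv} and continuity, every limit point is fixed. Hence $\mu_*$ exists, $\mu_n\to\mu_*$, and $p_{\mu_n}\to p_*$.

The absolutely continuous part of \eqref{eq:tv} now shows that the densities $w_n$ converge to $1/(1-qp_*^2)$ in $\nu$-measure. Fatou's lemma gives $\liminf F(\mu_n)\ge F(\mu_*)$. Since $\mu_*$ maximizes $F$, we conclude that $F(\mu_n)\to F(\mu_*)$.

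\emph{Step 3: uniformity.} Take arbitrary $\mu_n\in\mathcal M$ and $L_n\to\infty$. There is $k_n<L_n$ with $\Delta(\cT^{k_n}\mu_n)\le C/L_n$. By monotonicity and Step~2,
\[
\Delta(\cT^{L_n}\mu_n)\le F(\mu_*)-F(\cT^{k_n}\mu_n)\longrightarrow0 .
\]
Applying Step~2 again gives $\cT^{L_n}\mu_n\to\mu_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By \eqref{eq:orth}, the conditions on $\mu_*$ say that it is a fixed point with polynomial $p_*$. Existence and uniqueness therefore follow from the two lemmas.

By (S), the bound \eqref{eq:moment} holds uniformly for large $d$. Fix $L$. Since $\epsilon_{i-L}\to0$, Lemma~\ref{lem:limit} gives $\dist(\mu[x_i],\cT^L\mu[x_{i-L}])\to0$ in probability. Moving each atom of $\mu[x_{i-L}]$ to the nearest point of $J$ changes this measure by $o(1)$ in probability. Its mass is at most $B$ except with probability $O(B^{-2})$. Apply Lemma~\ref{lem:attract}, and let $d$, then $L$, then $B$ tend to infinity. This proves that $\mu[x_i]\to\mu_*$ in probability. The same argument applies to $x_{K+1}$.

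By \eqref{eq:near}, $\int p_i^2\,d\mu[x_i]-\phi(\mu[x_i])\to0$ in probability. Compactness of $\cQ$ and uniqueness of the minimizer for $\mu_*$ give $p_i\to p_*$. By Lemma~\ref{lem:map}(iv) and the uniform integrability supplied by \eqref{eq:moment},
\[
\E\|\Psi_i(x_i)\|^2\to\phi(\mu_*),\qquad \E\,\phi_s(\mu[x_{K+1}])\to\phi_s(\mu_*).
\]
Finally, the independence in Lemma~\ref{lem:rec} gives
\begin{align*}
\E\|\beta^i-\beta\|^2&=\sigma^2\tau_i\operatorname{tr}W_i^{-1}+\sigma_i^2\,\E\|\Psi_i(x_i)\|^2,\\
\E\|\beta_{(s)}-\beta\|^2&=\sigma^2d\,\bigl[1+(q-1)\E\,\phi_s(\mu[x_{K+1}])\bigr].
\end{align*}
Since $\operatorname{tr}W_i^{-1}/d\to1$, both limits follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unstable}}
Put $\mu_1=0$ and $\mu_{k+1}=\cT\mu_k$. For $k\ge2$ we have $\mu_k=w_k\nu$, where $w_k\ge1$ is a polynomial of degree at most $2a(k-2)$. Let $M_k=|\mu_k|$ and $\chi_k=q\phi(\mu_k)/M_k\le q$, so that $M_{k+1}=\chi_kM_k+1$.

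\begin{lemma}[Exponential growth]\label{lem:growth}
If $q\rho_a(J)^2>1$, then $\liminf_k\chi_k>1$.
\end{lemma}

\begin{proof}
Every $p\in\cQ$ has $qp^2>1$ on a set of positive $\nu$-measure. By compactness,
\[
\Delta_0:=\min_{p\in\cQ}\int h\Bigl(\frac1{\max(1,qp^2)}\Bigr)d\nu>0 .
\]
Put $\ell_k=\int\log w_k\,d\nu\in[0,\log M_k]$. Since $w_{k+1}\ge qp_{\mu_k}^2w_k$ and $h$ decreases on $(0,1]$, we have $\int h(w_k/w_{k+1})\,d\nu\ge\Delta_0$. Equivalently,
\[
\int\frac{w_k}{w_{k+1}}\,d\nu-1\ge b_k:=\Delta_0+\ell_k-\ell_{k+1}.
\]
For $t>1$, put $D_k(t)=q\phi(\mu_k)-tM_k$. Identity \eqref{eq:energy} gives
\begin{equation}\label{eq:tilt}
D_{k+1}(t)-tD_k(t)\ge t^2\int\frac{w_k}{w_{k+1}}\,d\nu-t\ge tb_k .
\end{equation}

Suppose that $\log M_k=o(k)$. Then $t^{-k}D_k(t)\to0$. Dividing \eqref{eq:tilt} by $t^{k+1}$ and summing gives
\[
\sum_{k\ge2}t^{-k}b_k\le-t^{-2}D_2(t)\le1 .
\]
But $\sum_{k=2}^nb_k=n\Delta_0+o(n)$, so summation by parts shows that the left side tends to infinity as $t\downarrow1$. This contradiction proves that $\limsup k^{-1}\log M_k>0$.

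Choose $\eta>0$ with $\log(1+2\eta)$ below this limit superior. Some $k$ has both $\chi_k>1+2\eta$ and $M_k>q/\eta^2$. Otherwise $M_{k+1}\le\max\{(1+2\eta)M_k,\,q^2/\eta^2\}+1$ for all $k$, which contradicts the choice of $\eta$.

Taking $t=\chi_j$ in \eqref{eq:energy} gives $q\phi(\mu_{j+1})\ge\chi_j^2M_j$. Therefore $\chi_{j+1}\ge\chi_j-q/M_{j+1}$. By induction, $M_j\ge(1+\eta)^{j-k}M_k$ and $\chi_j\ge\chi_k-q/(\eta M_k)>1+\eta$ for all $j\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Since $\epsilon\to0$ and $x_1=0$, Lemma~\ref{lem:limit} gives $\mu[x_k]\to\mu_k$ in probability for each fixed $k\le K+1$.

(a) Choose $\eta\in(0,1)$ with $(1+3\eta)^2<\liminf\chi_k$, and take $R$ from Lemma~\ref{lem:escape}. Fix $k$ with $\chi_k>(1+3\eta)^2$ and $M_k>4R^2$. For $2\le i\le k$, we have $\|\Psi_i(x_i)\|^2\to\phi(\mu_i)\ge\phi(\nu)>0$ in probability.

For the later indices, Chebyshev's inequality gives $\Pr\{\|g_{k+j}\|>2j\}\le C/(dj^4)$ when $d$ is large. Thus, with probability tending to one, Lemma~\ref{lem:escape} applies at index $k$ with $B=2$. Together with $\delta_i\le C\sigma_i$, this proves (a).

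(b) By the last risk identity in the proof of Theorem~\ref{thm:stable}, which does not use stability, and by Fatou's lemma, it suffices to bound $\phi_s(\mu_{K+1})$ from below. By Lemma~\ref{lem:growth}, there is $\kappa>0$ such that $\max_Jw_{K+1}\ge M_{K+1}\ge e^{4\kappa K}$ for large $K$.

We use the Remez inequality \cite[Section~5.1]{be}. If a polynomial of degree at most $n$ has modulus at most $1$ on a subset of $J$ of relative length $1-v>0$, then its modulus on $J$ is at most $[(1+\sqrt v)/(1-\sqrt v)]^n$. With $n=2aK$, this shows that the length of $\{\lambda\in J:w_{K+1}>e^{3\kappa K}\}$ is bounded below independently of $K$. Discarding the points where the density of $\nu$ is very small leaves a subset $E$ of length at least $c_1$ on which the density is at least $c_1$. Here $c_1>0$ does not depend on $K$.

The polynomial attaining $\phi_s(\mu_{K+1})$ has the form $p=\prod_{j=1}^s(1-\lambda/z_j)$ with $z_j\in J$. The integrals $\int_J\bigl|\log|1-\lambda/z|\bigr|\,d\lambda$ are bounded uniformly over $z\in J$. Hence the Lebesgue mean of $\log p^2$ over $E$ is at least $-C_2s$, with $C_2$ independent of $K$ and $s$. Jensen's inequality gives
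\[
\phi_s(\mu_{K+1})\ge c_1e^{3\kappa K}\int_Ep^2\,d\lambda\ge c_1^2e^{3\kappa K-C_2s}.
\]
This proves (b) for $c\le\min(\kappa,\kappa/C_2)$ and large $K_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
In each case we exhibit a fixed point and invoke Lemma~\ref{lem:fixed}. From \eqref{eq:G},
\begin{equation}\label{eq:quad}
\gamma zG(z)+1/G(z)=z+\gamma-1 .
\end{equation}

\begin{proof}[Proof of (a)]
Scaling the preconditioner does not change PCG, so we use the variable $\lambda=(1-\gamma)^2/\xi$. Then $J=[\xi_-,\xi_+]$ and $d\nu=(1-\gamma)\lambda^{-1}d\varpi$, by a change of variables also used in \cite{lp}. Put
\[
\alpha=\frac{1-\theta}{1-\gamma},\qquad M=\frac1{1-q\theta^a}.
\]
The equation in \eqref{eq:theta} says that $M\alpha=\theta/\gamma$. Define polynomials by $P_0=1$, $Q_{-1}=0$ and
\[
Q_j=P_j+\theta Q_{j-1},\qquad P_{j+1}=P_j-\alpha zQ_j .
\]
The $P_j$ are the heavy-ball polynomials of the statement, in the scaled variable. Write $P=P_a$ and $Q=Q_{a-1}$.

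The matrix $L$ that takes $v_j=(P_j,Q_{j-1})^\top$ to $v_{j+1}$ has determinant $\theta$ and trace $1+\theta-\alpha z$. Hence $\det(v_a,Lv_a)=\theta^a\det(v_0,Lv_0)$, that is,
\begin{equation}\label{eq:pell}
P^2+(\alpha z+\theta-1)PQ+\theta\alpha zQ^2=\theta^a .
\end{equation}
In terms of Chebyshev polynomials of the second kind,
\[
P=\theta^{a/2}\bigl[U_a(y)-\sqrt\theta\,U_{a-1}(y)\bigr],\qquad y=\frac{1+\theta-\alpha z}{2\sqrt\theta}.
\]
The real interval $\widetilde J=\{|y|\le1\}$ has endpoints $(1-\gamma)(1\pm\sqrt\theta)/(1\mp\sqrt\theta)$. It contains $J$ because $\theta>\gamma$. On $\widetilde J$, the bound $|U_j|\le j+1$ and \eqref{eq:theta} give $qP^2<1$, which proves \eqref{eq:gauss}. At real points outside $\widetilde J$ we have $|U_a|>|U_{a-1}|$, so $P\ne0$.

The function $f=\theta zQ+P/G$ is analytic off $J$. By \eqref{eq:quad} and \eqref{eq:pell},
\begin{equation}\label{eq:factor}
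(PG+M\alpha Q)\,f=P^2+M(\theta^a-P^2)=M\theta^a(1-qP^2).
\end{equation}
We check that $f$ has no zeros off $J$.
\begin{itemize}
\item Let $\operatorname{Im}z>0$. The ratios $R_j=zQ_{j-1}/P_j$ satisfy $R_0=0$ and $1/R_{j+1}=1/(z+\theta R_j)-\alpha$. By induction they are finite and have nonnegative imaginary part. Since $\operatorname{Im}(1/G)>0$, we get $f/P=\theta R_a+1/G\ne0$. The lower half-plane follows by conjugation.
\item For $z\in\widetilde J\setminus J$ we have $qP^2<1$. For $z<0$ the recurrence gives $P\ge1$. In both cases \eqref{eq:factor} shows that $f\ne0$.
\item For $z\ge0$ outside $\widetilde J$, put $H=2\theta\alpha zQ+(\alpha z+\theta-1)P$. By \eqref{eq:pell},
\[
H^2=4\theta(y^2-1)P^2+4\theta^{a+1}\alpha z>0 .
\]
The ratio $H/P$ is negative at $0$ and positive near $+\infty$. On each side of $\widetilde J$ it therefore has the sign of the square root in \eqref{eq:G}. Hence $2\alpha f/P=H/P+\alpha\sqrt{(z-\xi_-)(z-\xi_+)}\ne0$.
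\end{itemize}

Set $\mu=\nu/(1-qP^2)$. Take a positively oriented contour around $J$ that encloses neither $0$ nor a zero of $1-qP^2$. Cauchy's formula and \eqref{eq:factor} give, for $0\le j\le a$,
\[
\int\lambda^jP\,d\mu=\frac{1-\gamma}{2\pi\mathrm i}\oint\frac{z^{j-1}(PG+M\alpha Q)}{1-qP^2}\,dz
=\frac{(1-\gamma)M\theta^a}{2\pi\mathrm i}\oint\frac{z^{j-1}}{f(z)}\,dz .
\]
The added term involving $Q$ is analytic inside the contour and contributes nothing.

Now expand the contour to infinity, where $|f|$ grows like $|z|^{a+1}$. For $1\le j\le a$ the integral vanishes, so $\mu$ is a fixed point with polynomial $P$. For $j=0$ we cross a pole at the origin, where $f(0)=\gamma-1$. This gives $\phi(\mu)=\int P\,d\mu=M\theta^a$. Therefore $\cR=1+(q-1)M\theta^a=(1-\theta^a)/(1-q\theta^a)$.
\end{proof}

\begin{proof}[Proof of (b)]
Return to $\lambda=1/\xi$. Put $b=q^{-1/2}$, $\alpha=(1+b)\xi_-=(1-b)z_0$ and $p=1-\alpha\lambda$. The upper bound on $4q\gamma$ is \eqref{eq:gauss}, and it is equivalent to $z_0>\xi_+$. Thus $-b\le p<b$ on $J$, with $p(\lambda_+)=-b$. For $m\ge0$, let $\mu$ be $\nu/(1-qp^2)$ plus a point mass $m$ at $\lambda_+$. This measure is finite because the density of $\nu$ vanishes like a square root at the edge. It satisfies $(1-qp^2)\mu=\nu$.

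Put $v=z_0G(z_0)$ and $v_-=-\xi_-G(\xi_-)=\gamma^{-1/2}-1$. Partial fractions give
\[
\int\lambda p\,d\mu=\frac{b^2}2\int\Bigl(\frac\lambda{b-p}-\frac\lambda{b+p}\Bigr)d\nu-mb\lambda_+
=\frac{b^2}{2\alpha}(v-v_-)-mb\lambda_+ .
\]
So $\mu$ is a fixed point for some $m>0$, provided that $v>v_-$.

The function $zG(z)$ decreases from $1+\gamma^{-1/2}$ to $1$ on $(\xi_+,\infty)$. If $\gamma\ge1/4$, then $v>1\ge v_-$. If $\gamma<1/4$, then \eqref{eq:quad} shows that $zG(z)=v_-$ at $z=\xi_-(1+2\sqrt\gamma)/(1-2\sqrt\gamma)$. This point exceeds $z_0$, because $4q\gamma>1$ means $b<2\sqrt\gamma$. Hence $v>v_-$ in both cases.

Finally,
\[
b\,[q\phi(\mu)+1]+\phi(\mu)=\int(b+p)\,d\mu=b^2\int\frac{d\nu}{b-p}=\frac{b^2(v-1)}{1-b}.
\]
Solving gives $(q-1)\phi(\mu)=bv-1$, so $\cR=bv$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:momentum}}
\begin{proof}
Let $\alpha$ be the step size. Let $\mathbf x_i\in\reals^{2d}$ consist of the current and previous iterates on entering subproblem $i$, each centred at $\tilde\beta^i$ and divided by $\sigma_i$. Then $\mathbf x_1=0$ and
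\[
\mathbf x_{i+1}=\sqrt q\,L_i^a\mathbf x_i+\binom{g_{i+1}}{g_{i+1}},\qquad
L_i=\begin{pmatrix}(1+\gamma_J)I_d-\alpha AW_i&-\gamma_JI_d\\ I_d&0\end{pmatrix}.
\]
Let $L$ be this matrix with $I_d$ in place of $W_i$. It is orthogonally similar to a direct sum of uniformly bounded $2\times2$ blocks whose eigenvalues have modulus $\sqrt{\gamma_J}$. Hence $\|L^n\|\le C(n+1)\gamma_J^{n/2}$.

Choose $v>\sqrt{\gamma_J}$ with $\sqrt q\,v^a<1$. The norm $\|\mathbf x\|_*=\sup_{n\ge0}v^{-n}\|L^n\mathbf x\|$ is equivalent to the Euclidean norm, uniformly in $d$. In this norm $\|L_i\|_*\le v+C\epsilon_i$. The argument for Theorem~\ref{thm:threshold}(a) now applies.
\end{proof}

\end{document}
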